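# Spectral Criteria for the Zero-Crossing Cumulants of Gaussian Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Independent Interval Approximation predicts that every cumulant of the number of zero-crossings of a stationary Gaussian time series grows linearly with the observation time $n$. We prove that the $k$-th cumulant divided by $n$ converges whenever the spectral density is in $L^k$. For even $k$ this condition is also necessary for the second and $k$-th cumulants to be $O(n)$, provided it holds near one exceptional frequency. For autocorrelations $A(j)\sim aj^{-\beta}$ with $0<\beta<1-1/k$, we find the exact super-linear asymptotics. When the spectral density is bounded below by the squared modulus of a nonzero polynomial, we control all orders at once. The nearest zero of the joint generating function of the crossings then lies, up to constants and a logarithm, at the inverse of the largest covariance eigenvalue. If the density is also bounded above, the cumulant series converges, whatever the decay rate of the correlations.

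***Introduction.*** Let $(X_j)_{j\in\mathbb Z}$ be a stationary Gaussian time series with zero mean, unit variance and autocorrelation
$$A(j)=\langle X_0X_j\rangle=\int e^{ij\lambda}\,d\mu(\lambda),\qquad |A(1)|<1 .$$
Let $I_j$ be the indicator of $X_{j-1}X_j<0$, and let $m(n)=I_1+\dots+I_n$ count the zero-crossings. The Rice formula [1] gives
$$\langle m(n)\rangle=nr,\qquad \cos\pi r=A(1). \tag{1}$$
Error estimates and confidence intervals need the higher cumulants $\kappa_k(n)$ of $m(n)$. For independent coin flips these are proportional to $n$. Nyberg, Lizana and Ambjörnsson [2] used the Independent Interval Approximation (IIA) to argue that
$$\kappa_k(n)/n\to K_k \tag{2}$$
for general Gaussian stationary series. They left strongly correlated series, such as fractional Gaussian noise, as an open challenge.

When is Eq. (2) true? A simpler observable suggests an answer. Let $\Sigma_n$ be the covariance matrix of $X_0,\dots,X_n$. The energy $\sum_jX_j^2$ has cumulants $2^{k-1}(k-1)!\operatorname{tr}\Sigma_n^k$. Its $k$-th cumulant is therefore $O(n)$ exactly when $\mu$ has a density in $L^k$, and its limiting cumulant series converges exactly when that density is bounded.

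The crossing count is discontinuous and has no such formula. We show that it nevertheless obeys the same criteria, under the side conditions stated below. We make no independence approximation. All proofs are in the Appendix.

***Zero-crossing cumulants.*** Densities and $L^p$ norms refer to the measure $d\lambda/2\pi$.

**Theorem 1.** *Let $k\ge2$.*

*(a) If $\mu$ has a density $f\in L^k$, then Eq. (2) holds with a finite $K_k$.*

*(b) Let $k$ be even, and suppose that $\mu$ has an $L^k$ density in a neighbourhood of $\pm\pi r$. If $\kappa_2(n)=O(n)$ and $\kappa_k(n)=O(n)$, then $\mu$ has an $L^k$ density on the whole circle.*

The frequency $\pi r$ enters through the quadratic part of $I_j$. Differentiating the Rice formula with respect to the covariance of $(X_{j-1},X_j)$ gives the mean Hessian of $I_j$, in the sense of distributions:
$$\Theta=\langle\nabla^2I_j\rangle=\frac1{\pi\sin\pi r}\begin{pmatrix}A(1)&-1\\-1&A(1)\end{pmatrix}.$$
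The projection of $I_j$ on the second Wiener chaos is thus
$$Q_j=-\frac1{\pi\sin\pi r}\Big[X_{j-1}X_j-\frac{A(1)}2\big(X_{j-1}^2+X_j^2\big)\Big]. \tag{3}$$
Its response to frequency $\lambda$ is proportional to $\cos\lambda-\cos\pi r$, which vanishes at $\pm\pi r$.

***Asymptotic behaviours.*** For power-law memory we can say what replaces Eq. (2).

**Theorem 2.** *Let $A(j)\sim aj^{-\beta}$ as $j\to\infty$, with $a\ne0$ and $\beta>0$, and let $k\ge2$. If $\beta>1-1/k$, then Eq. (2) holds. If $\beta<1-1/k$, then*
$$\kappa_k(n)\sim\frac{(k-1)!}2\Big(-\frac{2a}\pi\tan\frac{\pi r}2\Big)^kJ_k(\beta)\,n^{k(1-\beta)}, \tag{4}$$
*where $J_k(\beta)=\int_{[0,1]^k}\prod_{i=1}^k|x_i-x_{i+1}|^{-\beta}dx<\infty$ and $x_{k+1}=x_1$.*

Each cumulant has its own threshold. For every $\beta<1$, Eq. (2) fails at all sufficiently high orders.

***Zero-crossing generating function.*** Tail probabilities require control of all cumulants together. Put
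$$G_n(t_1,\dots,t_n)=\big\langle e^{t_1I_1+\dots+t_nI_n}\big\rangle .$$
Let $\rho_n$ be the largest $\rho\le1$ such that $G_n$ has no complex zero with $\max_j|t_j|<\rho$. Let $\Lambda_n$ be the largest eigenvalue of $\Sigma_n$, and write $\chi(u)=u\log(e+u)$. We use one non-degeneracy condition.

**(H)** The absolutely continuous part of $\mu$ has density at least $|p(e^{i\lambda})|^2$, for some nonzero real polynomial $p$.

This allows finitely many spectral zeros of finite order. It puts no upper bound on $\mu$.

**Theorem 3.** *Assume (H). There are constants $c,C>0$, independent of $k$ and $n$, with the following properties.*

*(a) For all $n\ge1$,*
$$\frac c{\Lambda_n\log(e+\Lambda_n)}\le\rho_n\le\frac C{\Lambda_n}. \tag{5}$$
*In particular, $\inf_n\rho_n>0$ if and only if $\mu$ has a bounded density.*

*(b) For all $k,n\ge1$,*
$$|\kappa_k(n)|\le C^kk!\,\operatorname{tr}\big[\chi(\Sigma_n)^k\big]. \tag{6}$$

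*(c) If $\mu$ has a bounded density, then*
$$|\kappa_k(n)|\le C^kk!\,n\quad\text{for all }k,n\ge1. \tag{7}$$
*Conversely, if Eq. (7) holds with some constant and $\mu$ has a bounded density near $\pm\pi r$, then $\mu$ has a bounded density on the whole circle.*

Suppose that (H) holds and $\mu$ has a bounded density. By Eq. (7) and Theorem 1(a), $n^{-1}\log\langle e^{tm(n)}\rangle$ converges near $t=0$ to the analytic function $\sum_kK_kt^k/k!$. Also $K_2>0$ (Appendix C).

This gives tail estimates. If a standardised variable has cumulants at most $k!/\Delta^{k-2}$ in modulus for all $k\ge3$, with $\Delta$ large, then the logarithm of the ratio of its tail to the normal tail $1-\Phi(x)$ is $O((1+x^3)/\Delta)$ for $0\le x\le c\Delta$ [3]. Here $\Delta$ is of order $\sqrt n$. Hence, as $n\to\infty$,
$$\log\frac{\mathrm{Prob}\big(\pm(m(n)-nr)\ge x\sqrt{\kappa_2(n)}\big)}{1-\Phi(x)}=O\Big(\frac{1+x^3}{\sqrt n}\Big),\qquad 0\le x\le c\sqrt n. \tag{8}$$

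***Examples.***

*Example 1: autoregressive models.* The stationary Gaussian autoregressive models simulated in [2] have densities bounded above and below. Equations (2), (7) and (8) hold for all of them.

*Example 2: fractional Gaussian noise.* With Hurst index $H\neq1/2$ we have $\beta=2-2H$ and $a=H(2H-1)$. The density is comparable to $|\lambda|^{1-2H}$ on $[-\pi,\pi]$, so (H) holds with $p(z)=c(1-z)$.

For $H<1/2$ the density is bounded, and Eqs. (2), (7) and (8) hold. For $H>1/2$, Eq. (2) holds when $k(2H-1)<1$, while $\kappa_k(n)$ is of order $n^{k(2H-1)}$ when $k(2H-1)>1$. At $H=0.7$, for instance, the variance is linear, $\kappa_3$ is of order $-n^{1.2}$ and $\kappa_4$ is of order $n^{1.6}$.

*Example 3: a rough spectrum.* For small $\epsilon>0$, take $A(1)=0$ and
$$A(j)=\frac{\epsilon\cos(j\log j)}{\sqrt j\,\log^2j},\qquad j\ge2.$$
The density is continuous and positive [4], although $\sum_j|A(j)|^q=\infty$ for every $q<2$. Equations (2), (7) and (8) still hold.

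***Discussion.*** The IIA pre-factors of [2] for $k=2,3,4$ contain sums of the form $\sum_jj^{k-2}\arcsin A(j)$, which diverge for $\beta\le k-1$. The true threshold is $\beta=1-1/k$. Ehrhardt, Majumdar and Bray [5] computed crossing statistics to finite order in a series in the correlator.

The closest rigorous results concern smooth processes in continuous time. Extending Ancona and Letendre [6], Gass [7] proved the analogue of Eq. (2) when the correlations and their derivatives have an envelope in $L^{k/(k-1)}$. Ancona, Gass, Letendre and Stecconi [8] extended this to fields. In discrete time that condition implies $f\in L^k$ by the Hausdorff–Young inequality, and Example 3 shows that it is strictly stronger for $k\ge3$. Those results are sufficient conditions at fixed $k$.

For the variance, Assaf, Buckley and Feldheim [9] characterised linear growth and identified the exceptional frequency. For $\beta<1/2$, Eq. (4) has the form expected from the Rosenblatt limit laws [10]. For $\beta>1/2$ the anomalous cumulants are too small to appear in the limit law. Exponential concentration for zeros was studied in [11].

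The proofs borrow several ideas. The expansion in Appendix A follows [7,8], and Lemma 1 is a case of the generalised Hölder inequality of Avram and Brown [12]. The proof of Theorem 3 draws on the resolvent bounds of the loop vertex expansion [13], Dobrushin's induction for polymer models [14], and positive representations of complex weights [15]. Its central step is a Harnack inequality, which carries a matrix bound through all $n$ time steps without loss.

***Summary and outlook.*** Away from the frequency $\pi r$, the $L^k$ norm of the spectral density governs linear growth of the cumulants up to even order $k$. Under (H), its $L^\infty$ norm governs all orders at once.

We have not removed the logarithm in Eqs. (5) and (6), nor treated the borderline $\beta=1-1/k$ or continuous time. Band-limited series violate (H), so they are covered by Theorem 1 but not by Theorem 3.

# Appendix

In Appendices A–D, $k\ge2$ is fixed, and constants may depend on $k$ and on the series.

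## A. Expansion in distant correlations

Assume $A(j)\to0$. Then $\mu$ has no atoms, so the covariance matrix of any finite set of distinct sites is positive definite.

For sets of at most $2k$ sites, its smallest eigenvalue is at least some $\theta>0$. Indeed, any sequence of such sets has a subsequence along which each mutual distance is constant or tends to infinity. The matrices then converge to a block-diagonal matrix with positive definite blocks.

Put $\eta=\theta/(8k)$, and choose $R\ge2$ with $|A(x)|\le\eta/2$ for $|x|\ge R$. If $f\in L^2$, we also require $\sum_{|x|\ge R}A(x)^2\le\eta^2/4$.

We have $\kappa_k(n)=\sum_{j\in[1,n]^k}\kappa(I_{j_1},\dots,I_{j_k})$. Join indices $i,i'$ when $|j_i-j_{i'}|\le R$, and call the connected components *clusters*. The *type* of $j$ records the clusters and the relative positions inside each. There are finitely many types.

Given a type with $V$ clusters, $j$ is determined by their leftmost positions $x_1,\dots,x_V$. Each $x_v$ ranges over an interval of at most $n$ integers. The only other constraints are $x_u-x_v\notin F_{uv}$, for finite sets $F_{uv}$ that depend on the type. A type with $V=1$ contributes a constant times $n$, plus $O(1)$.

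Let $V\ge2$. The variable $I_{j_i}$ uses the sites $j_i-1$ and $j_i$, and sites of different clusters are at distance at least $R$. For each such pair $e$ of sites, replace its covariance by a complex variable $z_e$.

For $|z_e|\le\eta$, the perturbation of the block-diagonal covariance has norm at most $\theta/4$. The Gaussian density is then holomorphic in $z$, with $L^1$ norm bounded in terms of $k$. Hence
$$\kappa(I_{j_1},\dots,I_{j_k})=\sum_\nu c_\nu z^\nu,\qquad |c_\nu|\le C\eta^{-|\nu|}. \tag{9}$$

Regard $\nu$ as a multigraph on the clusters. The joint cumulant vanishes when the clusters split into two independent groups. It is also unchanged when all signs in one cluster are reversed. Therefore *only connected multigraphs with all degrees even occur* in Eq. (9).

The same expansion holds with $Q_j$ in place of $I_j$. Suppose all clusters are singletons. For connected $\nu$, Gaussian integration by parts gives
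$$c_\nu=\frac1{\nu!}\prod_i\langle\partial^{\alpha_i}I_{j_i}\rangle,$$
where $\alpha_i$ counts the edge ends at the two sites of cluster $i$. The lowest terms have degree $k$. They are the cycles, and involve only $\Theta$. Their sum is therefore
$$\kappa(Q_{j_1},\dots,Q_{j_k})=\frac12\sum\operatorname{tr}\big(\Theta Z_{i_1i_2}\Theta Z_{i_2i_3}\cdots\Theta Z_{i_ki_1}\big). \tag{10}$$
The sum runs over the $(k-1)!$ cyclic orders, and $Z_{ii'}$ is the $2\times2$ cross-covariance of clusters $i$ and $i'$.

## B. Linear growth: proof of Theorem 1(a)

Write $\hat g(x)=\int e^{ix\lambda}g(\lambda)\,d\lambda/2\pi$.

**Lemma 1.** *Consider a connected multigraph on $V\ge2$ vertices, without loops or bridges. Let $u_e$ be the probability that the edge $e$ belongs to a uniform spanning tree, and put $p_e=1/(1-u_e)$. Then $1<p_e\le V$. For real $\phi_v$ and intervals $L_v$ of at most $n$ integers,*
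$$\Big|\sum_{x_v\in L_v}\prod_ve^{i\phi_vx_v}\prod_{e=uv}\hat g_e(x_u-x_v)\Big|\le C_V\,n\prod_e\|g_e\|_{p_e}.$$

*Proof.* By Kirchhoff's formula, $u_e>0$ is the effective resistance across $e$. Since $e$ lies on a cycle of length at most $V$, we have $u_e\le1-1/V$.

The sum equals the integral of $\prod_eg_e(\lambda_e)\prod_vD_v(y_v)$ over the torus. Here $y_v$ is the signed sum of the $\lambda_e$ at $v$, and $D_v(y)=\sum_{x\in L_v}e^{i(y+\phi_v)x}$.

Fix a spanning tree $T$ and a root $v_0$. Removing leaves one at a time shows that $(\lambda_e)_{e\notin T}$ and $(y_v)_{v\ne v_0}$ are independent and uniform. Put $p'=V/(V-1)$. The modulus of the integrand is the geometric mean, over all pairs $(T,v_0)$, of
$$\prod_{e\notin T}|g_e|^{p_e}\prod_{v\ne v_0}|D_v|^{p'}.$$
Hölder's inequality now gives the bound $\prod_e\|g_e\|_{p_e}\prod_v\|D_v\|_{p'}$. Finally, $\|D_v\|_{p'}\le Cn^{1/V}$. ∎

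Let $f\in L^k$. Fix a type and a multigraph $\nu$ occurring in Eq. (9). Let $W_\nu(n)$ be the sum of $z^\nu$ over the admissible positions. Each $z_e$ is a translate of $\hat g(x_u-x_v)$, where $\hat g(x)=A(x)1_{|x|\ge R}$. We have $g\in L^k$ and $\|g\|_1\le\|g\|_2\le\eta/2$.

Wherever two clusters are joined by more than two edges, keep only two. The resulting graph $G_\nu$ is connected. It has no bridges, because an even multigraph has none. There are finitely many possible $G_\nu$.

Each discarded edge is the Fourier transform of a measure of total variation at most $\eta/2$. Each constraint $1-1_{F_{uv}}(x_u-x_v)$ is the Fourier transform of a measure of total variation at most $1+|F_{uv}|$. Inserting these representations only introduces phases $\phi_v$. Lemma 1 therefore gives
$$|c_\nu W_\nu(n)|\le C\,2^{-|\nu|}\,n\prod_{e\in G_\nu}\|g\|_{p_e}. \tag{11}$$
Since $p_e\le k$, the terms $c_\nu W_\nu(n)/n$ have a summable bound independent of $n$.

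It remains to show that each term converges. Approximate $g$ in $L^k$ by a trigonometric polynomial on the edges of $G_\nu$. By Lemma 1, the error in $W_\nu(n)/n$ is small uniformly in $n$. The new summand is translation invariant and finitely supported modulo translations, so its sum divided by $n$ converges. Dominated convergence completes the proof. ∎

## C. Necessity: proof of Theorem 1(b)

Put $f_n(\lambda)=\sum_{|j|\le n}A(j)e^{-ij\lambda}$ and $\mathcal N_n=1+\|f_n\|_k$. By weak compactness in $L^k$, it suffices to prove that $\mathcal N_n$ is bounded.

*The quadratic part.* Write $Q=\sum_{j=1}^nQ_j=\frac12X\cdot\Theta_nX$. Define $\mathcal T:L^2(\mu)\to\mathbb C^{n+1}$ by $(\mathcal T\phi)_j=\int e^{ij\lambda}\phi\,d\mu$. Then $\mathcal T\mathcal T^*=\Sigma_n$, so
$$\kappa_k(Q)=\tfrac12(k-1)!\operatorname{tr}(\mathcal T^*\Theta_n\mathcal T)^k.$$

Split the circle into $7n$ equal arcs. For an arc $J$ with $\mu(J)>0$ and midpoint $\lambda_J$, let $x=\mathcal T(1_J/\sqrt{\mu(J)})$. Then
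$$\cos(1)\sqrt{\mu(J)}\le|x_j|\le\sqrt{\mu(J)},\qquad |x_j-e^{i\lambda_J}x_{j-1}|\le\sqrt{\mu(J)}/n.$$
By Eq. (3),
$$|x^*\Theta_nx|\ge\big(c\,n|\cos\lambda_J-A(1)|-C\big)\mu(J).$$
For large $n$, this is at least $c'n\mu(J)$ on all arcs at a fixed positive distance from $\pm\pi r$.

For even $k$, the trace of the $k$-th power of a self-adjoint operator dominates the sum of the $k$-th powers of its diagonal entries. Hence
$$\kappa_k(Q)\ge c\sum_{J\text{ away from }\pm\pi r}(n\mu(J))^k. \tag{12}$$
By the hypothesis and Jensen's inequality, the arcs near $\pm\pi r$ contribute $O(n)$ to $\sum_J(n\mu(J))^k$.

The function $f_n$ is a Fourier partial sum of $\mathcal V_n*\mu$, where the de la Vallée Poussin kernel satisfies $|\mathcal V_n(\lambda)|\le Cn/(1+n^2\lambda^2)$ on $[-\pi,\pi]$. Partial sums are uniformly bounded on $L^k$ by M. Riesz's theorem. Young's inequality on the arcs then gives $n\|f_n\|_k^k\le C\sum_J(n\mu(J))^k$. Thus
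$$\kappa_k(Q)\ge c\,n\mathcal N_n^k-Cn. \tag{13}$$

Orthogonality of the Wiener chaoses gives $\kappa_2(n)\ge\kappa_2(Q)$, which proves the case $k=2$. Together with Eq. (12) and the Cauchy–Schwarz inequality, it also gives $K_2>0$ whenever $f\in L^2$.

*The remainder.* Let $k\ge4$. By the case $k=2$ we know that $f\in L^2$, so Appendix A applies. Only distances up to $n$ occur. We may therefore use Eq. (11) with $\hat g=A\,1_{R\le|x|\le n}$, for which $\|g\|_2\le\eta/2$ and $\|g\|_k\le C\mathcal N_n$.

Let $F$ be the set of edges of $G_\nu$ with $u_e>1/2$. Interpolation between $L^2$ and $L^k$ gives
$$\prod_e\|g\|_{p_e}\le C\mathcal N_n^{\,k\sigma/(k-2)},\qquad \sigma=\sum_{e\in F}(2u_e-1).$$
If $|F|<k$, then $\sigma<k-2$, because $u_e\le1-1/k$. If $|F|\ge k$, then $\sum_eu_e=V-1$ gives $\sigma\le2(V-1)-|F|\le k-2$. Equality forces $V=k$ and exactly $k$ edges, so that $\nu$ is a cycle on singletons.

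By Eq. (10), these cycles cancel in $\kappa_k(n)-\kappa_k(Q)$. There are finitely many other graphs $G_\nu$. Hence, for some $\epsilon>0$,
$$|\kappa_k(n)-\kappa_k(Q)|\le Cn\,\mathcal N_n^{\,k-\epsilon}.$$
With Eq. (13) and $\kappa_k(n)=O(n)$, this bounds $\mathcal N_n$. ∎

## D. Power-law memory: proof of Theorem 2

If $\beta>1-1/k$, then $A\in\ell^{k/(k-1)}$. The Hausdorff–Young inequality gives $f\in L^k$, and Theorem 1(a) applies.

Let $\beta<1-1/k$, and put $b(x)=(1+|x|)^{-\beta}$, so that $b(x)b(y)\le b(x+y)$. In Eq. (9), reduce each positive multiplicity to 1 or 2, keeping its parity. The discarded factors sum geometrically, since $|z_e|\le\eta/2$.

Each reduced graph is connected and even, so it has an Euler tour. The inequality for $b$ lets us skip repeated vertices of the tour. Visiting every member of a cluster costs only a constant factor. Hence
$$|\kappa(I_{j_1},\dots,I_{j_k})|\le C\sum_{\text{cyclic orders}}b(j_{i_1}-j_{i_2})\cdots b(j_{i_k}-j_{i_1}).$$

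Now write
$$n^{-k(1-\beta)}\kappa_k(n)=\int_{[0,1]^k}n^{k\beta}\kappa(I_{\lceil nx_1\rceil},\dots,I_{\lceil nx_k\rceil})\,dx.$$
The integrand is dominated by a constant times a sum of cyclic products of $|x_i-x_{i'}|^{-\beta}$. These are integrable by Young's inequality, because $|x|^{-\beta}\in L^{k/(k-1)}[-1,1]$.

For distinct $x_i$ and large $n$, all clusters are singletons. The terms of degree above $k$ in Eq. (9) then total $O(n^{-(k+1)\beta})$. In Eq. (10), every entry of $n^\beta Z_{ii'}$ tends to $a|x_i-x_{i'}|^{-\beta}$. The entries of $\Theta$ sum to $-(2/\pi)\tan(\pi r/2)$. Dominated convergence gives Eq. (4). ∎

## E. Products of signs as mixtures of complex Gaussians

Assume (H). After rescaling $p$ and dividing by a power of $z$, we may write $p(z)=p_0+\dots+p_qz^q$ with $p_0\ne0$. We may also assume that $|p|\le1$ on the circle and that the density in (H) is at least $2|p|^2$.

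Let $\xi$ be the moving average of standard white noise with coefficients $p_i$. In law,
$$(X_0,\dots,X_n)=Y+\xi,\qquad Y=\Gamma^{1/2}g, \tag{14}$$
where $g$ is a standard Gaussian vector independent of $\xi$, and $0\prec\Gamma\preceq\Sigma_n$.

In Appendices E and F we allow *any* $\Gamma\succ0$ with $\|\Gamma\|\le\Lambda$, where $\Lambda\ge1$. Put $\delta=1/(2\Lambda)$ and $\ell=\log(e+\Lambda)$, so that $1\le\ell\le2\Lambda$. Constants depend only on $p$, and $\operatorname{Re}$ of a matrix means its Hermitian part.

**Lemma 2.** *Let $B$ be a set of $d\ge2$ sites, with $d$ even. There is a complex measure $\vartheta_B$ on pairs $(s_0,s)$ of symmetric matrices indexed by $B$ such that*
$$w_B(y):=\Big\langle\prod_{i\in B}\operatorname{sgn}(y_i+\xi_i)\Big\rangle=\int e^{-y\cdot sy/2}\,d\vartheta_B .$$
*Here $s_0$ is real and positive semidefinite, and*
$$\|(s_0+\delta)^{-1/2}(s-s_0)(s_0+\delta)^{-1/2}\|\le\tfrac12, \tag{15}$$
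$$\int(1+\|s_0\|/\delta)\,d|\vartheta_B|\le C^d\Lambda\ell^{d-1}. \tag{16}$$

*Proof.* Pair the sites of $B$, and use
$$\operatorname{sgn}x_i=\sqrt{\frac2\pi}\int_0^\infty x_ie^{-u_i^2x_i^2/2}du_i,\qquad x_ix_{i'}=-\oint e^{-\zeta x_ix_{i'}}\frac{d\zeta}{2\pi\mathrm i\,\zeta^2}.$$
For the pair $(i,i')$, integrate over $|\zeta|=\frac15\sqrt{(u_i^2+\delta)(u_{i'}^2+\delta)}$. This writes the product of signs as a mixture of the functions $e^{-x\cdot(U+E)x/2}$. Here $U=\operatorname{diag}(u_i^2)$ and $E=D\tilde ED$, with $D=(U+\delta)^{1/2}$ and $\|\tilde E\|=1/5$.

Let $\Xi\preceq1$ be the covariance of $\xi$ on $B$. Put $x=y+\xi$ and average over $\xi$. We may interchange the average first with the $u$ integrals and then, at fixed $u$, with the contour integrals. Each Gaussian becomes
$$\det(1+\Xi(U+E))^{-1/2}e^{-y\cdot sy/2},\qquad s=\Xi^{-1}-\Xi^{-1}(\Xi^{-1}+U+E)^{-1}\Xi^{-1}.$$

Let $s_0$ be the value of $s$ at $E=0$. Then
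$$y\cdot s_0y=\min_x\big[x\cdot Ux+(x-y)\cdot\Xi^{-1}(x-y)\big],$$
with minimiser $x=Ty$, where $T=(1+\Xi U)^{-1}$. In particular $0\preceq s_0\preceq U$ and $s_0\preceq\Xi^{-1}$.

Since $|x|^2\le2|x-y|^2+2|y|^2$ and $2\delta\preceq\Xi^{-1}$, we have $|DTy|^2\le2\,y\cdot(s_0+\delta)y$. Put $\Xi'=(\Xi^{-1}+U)^{-1}$, so that $D\Xi'D\preceq1$. The resolvent identity gives
$$s-s_0=(DT)^{\mathsf T}\,\tilde E(1+D\Xi'D\tilde E)^{-1}\,DT .$$
The middle factor has norm at most $1/4$, which proves Eq. (15).

Each $\xi_i$ has conditional variance at least $p_0^2$ given the earlier ones. Writing determinants as products of conditional variances gives
$$\det\Xi\ge p_0^{2d},\qquad \det(1+\Xi U)=\det U\,\det(\Xi+U^{-1})\ge\prod_i(1+p_0^2u_i^2).$$
The first bound implies $\|\Xi^{-1}\|\le p_0^{-2d}$, and hence $\|s_0\|\le C^d\sum_i\min(u_i^2,1)$.

Also $|\det(1+\Xi'E)|\ge(4/5)^d$. After integrating over the contours, $|\vartheta_B|$ is therefore bounded by
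$$C^d\prod_i\frac{du_i}{\sqrt{(u_i^2+\delta)(1+p_0^2u_i^2)}}.$$
Each factor has integral at most $C\ell$. With the extra weight $\min(u_i^2,1)$, its integral is at most $C$. This proves Eq. (16). ∎

## F. The zero-free region

Write $\varepsilon_j=\operatorname{sgn}(Y_j+\xi_j)$ and $\tau_j=-\tanh(t_j/2)$. Then
$$e^{t_jI_j}=e^{t_j/2}\cosh(t_j/2)\,(1+\tau_j\varepsilon_{j-1}\varepsilon_j),$$
and $|\tau_j|\le|t_j|$ for $|t_j|\le1$. The lower bound in Eq. (5) thus follows from the next statement.

**Proposition.** *There is $c=c(p)>0$ such that, if $|\tau_j|\le c/\chi(\Lambda)$ for all $j$, then*
$$Z=\Big\langle\prod_{j=1}^n(1+\tau_j\varepsilon_{j-1}\varepsilon_j)\Big\rangle\ne0,$$
*and the matrix $M=Z^{-1}\big\langle gg^{\mathsf T}\prod_j(1+\tau_j\varepsilon_{j-1}\varepsilon_j)\big\rangle$ satisfies $\|M\|\le2$.*

*Step 1: a recursion.* Let $H_a(Y)$ be the average over $\xi$ of $\prod_{j=a}^n(1+\tau_j\varepsilon_{j-1}\varepsilon_j)$, with $H_a=1$ for $a>n$.

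A *chain* is a nonempty set $\gamma\subset[1,n]$ whose consecutive elements differ by at most $q+1$. Let $\partial\gamma$ be the set of sites that occur an odd number of times in the pairs $\{j-1,j\}$, $j\in\gamma$. Its size is even, positive and at most $2|\gamma|$. Put $\tau^\gamma=\prod_{j\in\gamma}\tau_j$ and $\gamma^+=\max\gamma+q+2$.

Expand the product and isolate the maximal chain starting at $a$, if there is one. Since $\xi$ is $q$-dependent,
$$H_a=H_{a+1}+\sum_{\min\gamma=a}\tau^\gamma w_{\partial\gamma}H_{\gamma^+}. \tag{17}$$

*Step 2: the induction statement.* Let $\mathcal D_a$ be the set of complex symmetric matrices $S$ supported on the sites $\le a-2$, with $\operatorname{Re}S\succ-\delta$. Let $\Pi_a$ be the projection on the sites $\ge a-1$. For $S\in\mathcal D_a$ define
$$P_a(S)=\langle e^{-Y\cdot SY/2}H_a\rangle,\qquad M_a(S)=\frac{\langle gg^{\mathsf T}e^{-Y\cdot SY/2}H_a\rangle}{P_a(S)},$$
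$$N_a(S)=1+\Gamma^{1/2}(\operatorname{Re}S-\delta\Pi_a)\Gamma^{1/2}\succeq\tfrac12 .$$
The averages converge and are holomorphic in $S$, because $|e^{-Y\cdot SY/2}|\le e^{|g|^2/4}$.

For $N\succ0$, consider the matrix disc
$$\mathbb D(N)=\{M:M^*NM\preceq\operatorname{Re}M\}=\{M:\|2N^{1/2}MN^{1/2}-1\|\le1\}.$$
It shrinks as $N$ increases, and contains the inverse of every matrix whose Hermitian part is $\succeq N$. Its elements satisfy $\operatorname{Re}M\succeq0$ and $\|N^{1/2}MN^{1/2}\|\le1$.

We prove by descending induction on $a$ that
$$P_a(S)\ne0\quad\text{and}\quad M_a(S)\in\mathbb D(N_a(S))\qquad\text{for all }S\in\mathcal D_a. \tag{18}$$
The Proposition is the case $a=1$, $S=0$. For $a>n$ the integral is Gaussian and $M_a(S)=(1+\Gamma^{1/2}S\Gamma^{1/2})^{-1}$, so Eq. (18) holds.

Now assume Eq. (18) at all levels above $a$. Fix $S\in\mathcal D_a$ and complex unit vectors $v,v'$. With $N=N_a(S)$ held fixed, put
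$$h_b(S')=1-v^*\big(2N^{1/2}M_b(S')N^{1/2}-1\big)v'.$$
It suffices to show that $P_a(S)\ne0$ and $\operatorname{Re}h_a(S)\ge0$.

*Step 3: inserting one Gaussian factor.* Let $b>a$ and $B\subset[a-1,b-2]$, and let $(s_0,s)$ be as in Lemma 2, extended by zero outside $B$. We claim that
$$|P_b(S+s)|\le e^{d/2}|P_b(S)|, \tag{19}$$
$$|h_b(S+s)-h_b(S)|\le3(1+\|s_0\|/\delta)\operatorname{Re}h_b(S). \tag{20}$$

If $s'$ is symmetric and supported on $B$ with $\operatorname{Re}s'\succ-\delta$, then $S+s'\in\mathcal D_b$ and $N_b(S+s')\succeq N$. So $h_b(S+s')$ is holomorphic in $s'$ and has nonnegative real part.

For Eq. (19), note that the derivative of $\log P_b$ in a direction $s'$ is $-\frac12\operatorname{tr}(s'\Gamma^{1/2}M_b\Gamma^{1/2})$. Along the segment from $S$ to $S+s_0$ its real part is nonpositive, because $\operatorname{Re}M_b\succeq0$.

Put $O=s_0+\delta1_B$, where $1_B$ is the projection on $B$. Along the segment from $S+s_0$ to $S+s$, Eq. (15) gives $N_b\succeq\frac12\Gamma^{1/2}O\Gamma^{1/2}$. Hence
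$$\|O^{1/2}\Gamma^{1/2}M_b\Gamma^{1/2}O^{1/2}\|\le2.$$
By Eq. (15) again, the derivative along this segment has modulus at most $d/2$. This proves Eq. (19).

For Eq. (20) we use Harnack's inequality in the following form. If $\phi$ is holomorphic on the unit disc with $\operatorname{Re}\phi\ge0$, then
$$|\phi(z)-\phi(0)|\le\frac{2|z|}{1-|z|}\operatorname{Re}\phi(0).$$
Apply it, after a Möbius map, to $z\mapsto h_b(S+zs_0)$ on the half-plane $\operatorname{Re}z>-\delta/\|s_0\|$. This gives
$$|h_b(S+s_0)-h_b(S)|\le(\|s_0\|/\delta)\operatorname{Re}h_b(S).$$
Apply it also to $z\mapsto h_b(S+s_0+z(s-s_0))$ on $|z|<2$, which Eq. (15) permits. This gives
$$|h_b(S+s)-h_b(S+s_0)|\le2\operatorname{Re}h_b(S+s_0).$$
The two bounds imply Eq. (20).

*Step 4: closing the induction.* Abbreviate $P_b=P_b(S)$ and $h_b=h_b(S)$. We show by a second descending induction that, for all $b\ge a$,
$$|P_b-P_{b+1}|\le\tfrac14|P_{b+1}|,\qquad |h_b-h_{b+1}|\le\tfrac12\operatorname{Re}h_{b+1}. \tag{21}$$
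For $b>n$ both left sides vanish.

Assume Eq. (21) above $b$, and let $\min\gamma=b$. Put $L=\gamma^+-b-1\le(q+1)|\gamma|$. Iterating Eq. (21) gives
$$|P_{\gamma^+}|\le2^L|P_{b+1}|,\qquad \max\big(\operatorname{Re}h_{\gamma^+},\,|h_{\gamma^+}-h_{b+1}|\big)\le2^L\operatorname{Re}h_{b+1}.$$

Both $P_b$ and $P_bh_b$ are linear in $H_b$. Equation (17) and Lemma 2 therefore give
$$P_b-P_{b+1}=\sum_{\min\gamma=b}\tau^\gamma\int P_{\gamma^+}(S+s)\,d\vartheta_{\partial\gamma},$$
and, once $P_b\ne0$ is known,
$$P_b(h_b-h_{b+1})=\sum_{\min\gamma=b}\tau^\gamma\int P_{\gamma^+}(S+s)\big[h_{\gamma^+}(S+s)-h_{b+1}\big]\,d\vartheta_{\partial\gamma}.$$
By Eqs. (19) and (20), the right sides are at most $\Omega|P_{b+1}|$ and $\Omega|P_{b+1}|\operatorname{Re}h_{b+1}$ in modulus, where
$$\Omega=4\sum_{\min\gamma=b}|\tau^\gamma|\,(4^{q+1}e)^{|\gamma|}\int(1+\|s_0\|/\delta)\,d|\vartheta_{\partial\gamma}|.$$

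At most $(q+1)^{i-1}$ chains of size $i$ start at $b$. Hence Eq. (16) gives
$$\Omega\le\sum_{i\ge1}\Big(\frac{Cc}{\Lambda\ell}\Big)^i\Lambda\ell^{2i-1}=\sum_{i\ge1}(Cc)^i(\ell/\Lambda)^{i-1}\le\tfrac14$$
for small $c$. It follows that $|P_b|\ge\frac34|P_{b+1}|>0$, and then $|h_b-h_{b+1}|\le\frac13\operatorname{Re}h_{b+1}$.

This proves Eq. (21). Taking $b=a$ proves Eq. (18). ∎

## G. Cumulants of all orders: proof of Theorem 3(b)

Let $\Gamma$ be the matrix in Eq. (14), with eigenvalues $\sigma_i$. For $u\ge1$, replace it by its spectral truncation $\Gamma_u=\min(\Gamma,u)$. Let $F_u(t)=\log\langle e^{tm(n)}\rangle$ and $\kappa_{k,u}$ refer to the resulting vector $Y+\xi$. By the Proposition, $F_u$ is holomorphic for $|t|<c/\chi(u)$.

At $u=1$ we have $F_1(0)=0$ and $\operatorname{Re}F_1(t)\le n|t|$. The Borel–Carathéodory coefficient bound gives $|\kappa_{k,1}|\le C^kk!\,n$.

When $u$ is not an eigenvalue, differentiating the density of $Y$ gives
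$$\partial_uF_u=\tfrac12\operatorname{tr}\big[\Gamma_u^{-1/2}(\partial_u\Gamma_u)\Gamma_u^{-1/2}(M-1)\big].$$
Since $\|M\|\le2$, we get $|\partial_uF_u|\le\frac3{2u}\#\{i:\sigma_i>u\}$ throughout the disc. Cauchy's estimate yields
$$|\partial_u\kappa_{k,u}|\le C^kk!\,\frac{\chi(u)^k}u\,\#\{i:\sigma_i>u\}.$$

Integrating in $u$, and using $\chi(u)/u\le\chi'(u)$, we find
$$|\kappa_k(n)|\le C^kk!\Big(n+\sum_i\chi(\sigma_i)^k\Big).$$
The sum is at most $\operatorname{tr}[\chi(\Sigma_n)^k]$, because $\Gamma\preceq\Sigma_n$. So is $n$, by Jensen's inequality, because the eigenvalues of $\Sigma_n$ have mean one. This proves Eq. (6).

For a bounded density $\Lambda_n\le\|f\|_\infty$, which gives Eq. (7). ∎

## H. The converse bounds in Theorem 3

Let $W$ belong to the closed linear span of the $X_j$. Reweighting by $e^{W-\langle W^2\rangle/2}$ shifts $X_j$ by $y_j=\langle X_jW\rangle$, at relative entropy $\langle W^2\rangle/2$. Let $r_j$ be the crossing probability at step $j$ after the shift. For real $t_j$, the entropy inequality reads
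$$\sum_jt_j(r_j-r)\le\log\big\langle e^{\sum_jt_j(I_j-r)}\big\rangle+\tfrac12\langle W^2\rangle. \tag{22}$$
Below, $W$ depends on auxiliary independent standard normal variables $\zeta_l$. We apply Eq. (22) at fixed $\zeta$ and then average over $\zeta$.

*The upper bound in Eq. (5).* For any signs $e_j$, the function $\log\langle\exp(z\sum_je_j(I_j-r))\rangle$ is holomorphic for $|z|<\rho_n$. Its real part is at most $n\rho_n$, and it vanishes to second order at zero. By the Borel–Carathéodory bound, it is at most $4nz^2/\rho_n$ for $0\le z\le\rho_n/2$. Choosing the signs in Eq. (22) gives
$$z\sum_j|r_j-r|\le4nz^2/\rho_n+\tfrac12\langle W^2\rangle. \tag{23}$$

Let $v$ be a real unit eigenvector of $\Sigma_n$ for $\Lambda_n$. For a constant $b>0$, put
$$U_l=\sum_{i=0}^nv_iX_{i+l},\qquad W=\frac b{\Lambda_n}\sum_{l=-n}^n\zeta_lU_l .$$
The $\zeta$-average of $\langle W^2\rangle$ is at most $3b^2n/\Lambda_n$. Moreover $\langle X_jU_l\rangle=\Lambda_nv_{j-l}$ for $0\le j-l\le n$. Each shift $y_j$ with $0\le j\le n$ is therefore a centred Gaussian in $\zeta$, with variance at least $b^2$.

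With probability at least $1/2$, both $|y_{j-1}|$ and $|y_j|$ exceed $b/4$. Put $r_*=\min(r,1-r)$. If $b$ is large in terms of $r$, then on this event $r_j$ is within $r_*/2$ of 0 or 1. The $\zeta$-average of $|r_j-r|$ is thus at least $r_*/4$.

Taking $z=r_*\rho_n/32$ in Eq. (23) gives
$$\frac{r_*^2\rho_n}{256}\le\frac{3b^2}{2\Lambda_n},$$
as required. The last statement of Theorem 3(a) follows because $\sup_n\Lambda_n<\infty$ exactly when $\mu$ has a bounded density.

*The converse in Theorem 3(c).* Equation (7) gives $\log\langle e^{t(m(n)-nr)}\rangle\le Cnt^2$ for small real $t$. By Theorem 1(b) with $k=2$, the measure $\mu$ has a density $f$.

Suppose that $f$ is essentially unbounded. It is bounded near $\pm\pi r$. So for some $\epsilon>0$ and one choice of sign, the symmetric set
$$E=\{f>K\}\cap\{\pm(\cos\lambda-A(1))\ge\epsilon\}$$
has normalised measure $|E|>0$ for every $K$.

Let $\phi_j=|E|^{-1/2}\int_Ee^{ij\lambda}d\lambda/2\pi$. Under the spectral isometry, $|E|^{-1/2}e^{il\lambda}1_E/f$ corresponds to a real Gaussian variable $U_l$ with
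$$\langle X_jU_l\rangle=\phi_{j-l},\qquad\langle U_l^2\rangle\le1/K.$$
Take $W=\sum_{l=-n}^{2n}\zeta_lU_l$. As $n\to\infty$, uniformly over the sites $0,\dots,n$, the shifts $y_j$ have variance tending to 1. Their lag-one covariance tends to the mean of $\cos\lambda$ over $E$.

Apply the Rice formula to the Gaussian vector $X+y$. The $\zeta$-averages of the $r_j$ differ from $r$ by at least $\epsilon/(2\pi)-o(1)$, all in the same direction. Use Eq. (22) with all $t_j$ equal to a small $t$ of the matching sign. Dividing by $n$ and letting $n\to\infty$ gives
$$\frac{\epsilon|t|}{2\pi}\le Ct^2+\frac3{2K}.$$
Letting $K\to\infty$ and then $t\to0$ gives a contradiction. ∎
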